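# SHARP MINIMAX ON-LINE ESTIMATION OF A SMOOTH REGRESSION FUNCTION AND ITS DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact asymptotic minimax risk of on-line estimation is found for regression with equidistant design and Gaussian noise, over a Sobolev ball of order $\beta>1/2$. The loss is any weighted sum of squared errors for the derivatives of orders $j<\beta-1/2$, averaged over the design outside an initial layer. For the function itself, the answer is Pinsker's bound with the sample size divided by $2\beta+2$. The Khasminskii–Liptser recursion, taken of high enough order and supplied with one feedback term, comes arbitrarily close to the bound. Without that term, its risk for the function itself stays away from the bound, uniformly in the order and the gains. A single recursive estimator attains the bound for all radii, noise levels and weights, and all $\beta$ up to a prescribed value.

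## 1. Introduction.

Consider the observations
$$X_\ell=f(t_\ell)+\sigma(t_\ell)\xi_\ell,\qquad t_\ell=\ell/n,\quad \ell=1,\dots,n, \tag{1.1}$$
where the $\xi_\ell$ are i.i.d., $E\xi_\ell=0$, $E\xi_\ell^2=1$, and $\sigma$ is continuous and positive on $[0,1]$. An estimator $\widehat f^{(j)}$ of $f^{(j)}$ is called *on-line* if $\widehat f^{(j)}(t_\ell)$ depends only on $X_1,\dots,X_\ell$. We assume that $f$ belongs to the Sobolev ball
$$W(\beta,L)=\Big\{f:\ \|f\|_\beta^2:=\frac1{2\pi}\int|\omega|^{2\beta}|\mathcal Ff(\omega)|^2d\omega\le L^2,\ \ \|f\|_{L_2(\mathbb R)}\le B\Big\}.$$
Here $\beta>1/2$ and $\mathcal F$ is the Fourier transform. The constant $B>0$ is fixed and does not enter the answers.

If the whole sample may be used at every point, the theory is complete up to a factor $1+o(1)$. For Gaussian noise and constant $\sigma$, the minimax integrated squared error over a Sobolev ball is equivalent to
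$$(2\beta+1)^{\frac1{2\beta+1}}\Big(\frac{\beta}{\pi(\beta+1)}\Big)^{\frac{2\beta}{2\beta+1}}L^{\frac2{2\beta+1}}\Big(\frac{\sigma^2}n\Big)^{\frac{2\beta}{2\beta+1}} \tag{1.2}$$
(Pinsker [15], Nussbaum [14]). Such bounds are attainable without knowledge of $\beta$ and $L$ [5], and also for derivatives [4].

For on-line estimation, Khasminskii and Liptser [10], following [2], introduced the recursion
$$\widehat f^{(j)}(t_\ell)=\widehat f^{(j)}(t_{\ell-1})+\frac1n\widehat f^{(j+1)}(t_{\ell-1})+\frac{q_j}{nh^{j+1}}\big(X_\ell-\widehat f^{(0)}(t_{\ell-1})\big),\quad j=0,\dots,D-1, \tag{1.3}$$
with $\widehat f^{(D)}\equiv0$ and $h\asymp n^{-1/(2\beta+1)}$. They proved that, after an initial layer, it tracks a Hölder function and its derivatives at the off-line rates. The gains $q_j$ were tuned within this family in [8], and adaptive on-line procedures with rate guarantees are given in [9], [12]. These results do not say how accurate an on-line estimator can be, or whether (1.3) has the right form.

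Two other lines of work are close to ours. No and Weissman [13], building on Duncan's identity [3], express the minimax causal regret for a signal in white noise as a channel capacity. Together with water-filling, this suggests the constant (2.6) below for the function itself. The identity does not apply to derivatives. In robust Wiener filtering one seeks a least favourable spectrum for a stationary random signal; see [16], and [11] for signals whose derivatives have bounded variances. We use this saddle point idea.

Our goal is an on-line counterpart of the off-line theory. We find the exact minimax risk for the function and its derivatives, and we attain it recursively and adaptively. To approach it, the chain (1.3) has to be closed by
$$\widehat f^{(D)}:=-\sum_{a=0}^{D-1}d_a\,h^{a-D}\,\widehat f^{(a)}. \tag{1.4}$$

Section 2 states the results. Section 3 solves the limiting problem in continuous time. The bias and variance of (1.3), (1.4) are computed in Section 4, and the lower bound is proved in Section 5. Sections 6 and 7 complete the proofs.

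## 2. Properties of on-line estimators.

### 2.1. Constants and risk.

The letters $C,c$ stand for positive constants that do not depend on $n$ or on $f\in W(\beta,L)$. Let $k$ be the largest integer smaller than $\beta-1/2$. Fix weights $w_0,\dots,w_k\ge0$, not all zero, and put
$$\bar\sigma^2=\int_0^1\sigma^2(t)\,dt,\qquad h=\Big(\frac{\bar\sigma^2}{nL^2}\Big)^{\frac1{2\beta+1}},\qquad \ell_0=\Big\lceil\frac n{\log n}\Big\rceil .$$
The normalized risk is
$$R_n(\widehat f,f)=\sum_{j=0}^kw_j\frac{\|\widehat f^{(j)}-f^{(j)}\|_n^2}{L^2h^{2(\beta-j)}},\qquad \|x\|_n^2=\frac1n\sum_{\ell=\ell_0}^nE\,x(t_\ell)^2. \tag{2.1}$$

### 2.2. Statement of the results.

For an even function $S\ge0$ put $m_a=\frac1{2\pi}\int\omega^{2a}\log(1+S(\omega))\,d\omega$. Define $q_{-1}=1$ and $q_0,\dots,q_{2k}$ by
$$\exp\Big(\sum_{a=0}^k\frac{(-1)^am_a}{s^{2a+1}}\Big)=1+\sum_{a=0}^{2k}\frac{q_a}{s^{a+1}}+O(s^{-2k-2}),\qquad s\to\infty. \tag{2.2}$$
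Further, set
$$P_j(s)=s^j+q_0s^{j-1}+\dots+q_{j-1},\qquad Q(\omega)=\sum_{j=0}^kw_j|P_j(i\omega)|^2, \tag{2.3}$$
$$\Pi_j(S)=\sum_{a=0}^j(-1)^{j-a}q_{a-1}q_{2j-a},\qquad \Pi(S)=\sum_{j=0}^kw_j\Pi_j(S). \tag{2.4}$$

**Proposition 2.1.** *There is exactly one pair $(S,\kappa)$, $\kappa>0$, such that*
$$S(\omega)=\Big(\frac{Q(\omega)}{\kappa|\omega|^{2\beta}}-1\Big)_+,\qquad \frac1{2\pi}\int|\omega|^{2\beta}S(\omega)\,d\omega=1. \tag{2.5}$$

Since $Q$ depends on $S$ only through $q_0,\dots,q_{k-1}$, this is a system of $k+1$ equations for $\kappa,q_0,\dots,q_{k-1}$. Denote its solution by $S^*$, and put $\Gamma=\Gamma(\beta,w)=\Pi(S^*)$.

**Theorem 2.1.** *If the noise in (1.1) is Gaussian, then*
$$\lim_{n\to\infty}\ \inf_{\widehat f}\ \sup_{f\in W(\beta,L)}R_n(\widehat f,f)=\Gamma,$$
*where the infimum is over all on-line estimators. For any other noise with mean zero and variance one, the upper limit is at most $\Gamma$.*

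**Corollary 2.1.** *For the function itself ($w_0=1$, other weights zero),*
$$\Gamma=(2\beta+1)^{\frac1{2\beta+1}}\Big(\frac{2\beta}\pi\Big)^{\frac{2\beta}{2\beta+1}}. \tag{2.6}$$
*For the first derivative ($\beta>3/2$, $w_1=1$, other weights zero), let $\rho>0$ solve $\rho\arctan\rho=\beta-1$, and put $Z=\beta-1+3\beta\rho^2$. Then*
$$\Gamma=\frac{2Z}{9\pi}\Big(\frac{3\pi(2\beta+1)(1+\rho^2)}{2Z}\Big)^{\frac3{2\beta+1}}. \tag{2.7}$$

*Remark 1.* The ratio of (2.6) to the constant in (1.2) is $(2\beta+2)^{2\beta/(2\beta+1)}$. Thus $n$ observations processed on-line are asymptotically worth $n/(2\beta+2)$ observations processed off-line.

We start the recursion (1.3), (1.4) from zero. Its dimension $D$ and coefficients $q_j,d_a$ do not depend on $n$. Let $A$ be the $D\times D$ matrix with ones on the superdiagonal, last row $(-d_0,\dots,-d_{D-1})$, and zeros elsewhere. Let $\mathsf q=(q_0,\dots,q_{D-1})^\top$, and let $e_0,\dots,e_{D-1}$ be the coordinate vectors. The recursion is called *stable* if all eigenvalues of $M=A-\mathsf qe_0^\top$ have negative real parts. For $d_0=\dots=d_{D-1}=0$ this is the stability condition of [10].

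**Theorem 2.2.** *Let the noise have mean zero and variance one.*

1. *For every $\epsilon>0$ there is a stable recursion (1.3), (1.4) with*
$$\limsup_{n\to\infty}\sup_{f\in W(\beta,L)}R_n(\widehat f,f)\le\Gamma+\epsilon .$$
2. *Let $w=(1,0,\dots,0)$. There is $\gamma=\gamma(\beta)>0$ such that every stable recursion with $d_0=\dots=d_{D-1}=0$, of any dimension $D$, satisfies*
$$\liminf_{n\to\infty}\sup_{f\in W(\beta,L)}R_n(\widehat f,f)\ge\Gamma+\gamma .$$

**Theorem 2.3.** *Fix an integer $r\ge0$, and assume that all moments of the noise are finite. There is an on-line estimator $(\widehat f^{(0)},\dots,\widehat f^{(r)})$ that depends only on $n$ and $r$, stores $O(\log^4n)$ real numbers, and satisfies*
$$\limsup_{n\to\infty}\sup_{f\in W(\beta,L)}R_n(\widehat f,f)\le\Gamma(\beta,w)$$
*for every $\beta\in(1/2,r+1]$ and all $L$, $B$, $\sigma(\cdot)$, $w$.*

*Remark 2.* For integer $\beta$, Theorems 2.1 and 2.3 also hold for the class
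$$\Big\{f:\ \int_0^1(f^{(\beta)})^2dt\le L^2,\quad \max_{j<\beta}|f^{(j)}(0)|\le B'\Big\}.$$
By interpolation, this class contains the restrictions of $W(\beta,L)$ if $B$ is small. Conversely, extend $f$ by its Taylor polynomials of degree $\beta-1$ at $0$ and $1$, and cut it off smoothly at a large distance $T$. The result lies in $W(\beta,L+C/T)$ with a suitable $B$.

In particular, for integer $\beta$ the upper bounds apply to the Hölder class of [10] with bounded initial values. We do not determine the exact constant for Hölder classes.

## 3. Notation and preliminaries.

Let $H^2$ be the Hardy space of the half-plane $\Re s>0$, with $\|G\|^2=\frac1{2\pi}\int|G(i\omega)|^2d\omega$. Its elements are the Laplace transforms of functions from $L_2(0,\infty)$. We use two standard facts [7]. First, the Hardy spaces of the right and left half-planes are orthogonal. Second, if $\Psi$ is outer, $U\in H^2$, and $\Psi U$ is square integrable on the imaginary axis, then $\Psi U\in H^2$.

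### 3.1. Wiener filters for derivatives.

Call an even function $S$ *regular* if $0\le S\le C\omega^{-2k-4}$ and $S$ is either compactly supported or rational. Call it *admissible* if, in addition, $\frac1{2\pi}\int|\omega|^{2\beta}S\,d\omega\le1$.

For regular $S$ put
$$\Psi(s)=\exp\Big(\frac1{2\pi}\int\frac s{s^2+\omega^2}\log(1+S(\omega))\,d\omega\Big),\qquad\Re s>0 .$$
This function is outer, $|\Psi|\ge1$, $|\Psi(i\omega)|^2=1+S(\omega)$, and $\overline{\Psi(i\omega)}=\Psi(-i\omega)$. For both kinds of $S$ it extends analytically to a neighbourhood of infinity, where
$$\Psi(s)=1+\sum_{a\ge0}q_as^{-a-1},\qquad \Psi(s)\Psi(-s)=1+O(s^{-2k-4}). \tag{3.1}$$
Expanding $s/(s^2+\omega^2)$ shows that $q_0,\dots,q_{2k}$ are the numbers in (2.2). So $P_j$ is the polynomial part of $s^j\Psi(s)$, and
$$G_j^S(s):=s^j-\frac{P_j(s)}{\Psi(s)}$$
belongs to $H^2$.

The next lemma is Wiener's solution in the form we need. For $j=0$ it gives the Yovits–Jackson formula $\Pi_0=m_0$ [18].

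**Lemma 3.1.** *For regular $S$, $j\le k$ and $G\in H^2$,*
$$\frac1{2\pi}\int\big(|(i\omega)^j-G|^2S+|G|^2\big)d\omega=\Pi_j(S)+\frac1{2\pi}\int|G-G_j^S|^2(1+S)\,d\omega. \tag{3.2}$$

*Proof.* First let $G=G_j^S$. The integrand on the left is integrable and equals
$$|P_j(i\omega)|^2+\omega^{2j}-2\Re F(i\omega),\qquad F(s)=(-s)^jP_j(s)/\Psi(s).$$
At infinity, $F(s)=F_0(s)+\theta/s+O(s^{-2})$, where $F_0$ is a real polynomial and $\theta$ is real. The function $F-F_0-\theta/(s+1)$ is analytic and $O((1+|s|)^{-2})$ in the right half-plane, so its integral over the axis is zero. Hence $\frac1{2\pi}\int2\Re(F-F_0)\,d\omega=\theta$.

What remains of the integrand is an integrable polynomial, and so it vanishes. Thus the left side of (3.2) equals $-\theta$. By (3.1), $\theta$ is the coefficient of $s^{-1}$ in $(-s)^jP_j(s)\Psi(-s)$. This coefficient is $-\Pi_j(S)$.

Now let $U=G-G_j^S$. If $\int|U|^2(1+S)\,d\omega=\infty$, both sides of (3.2) are infinite. Otherwise $\Psi U\in H^2$. With $s=i\omega$, the cross term in (3.2) is twice the real part of the integral of
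$$\overline U\big((G_j^S-s^j)S+G_j^S\big)=\overline{\Psi U}\,\Big(\frac{s^j}{\Psi(-s)}-P_j(s)\Big).$$
The last factor is analytic in the left half-plane, bounded on its bounded subsets, and $O(1/s)$ by (3.1). It belongs to the Hardy space of that half-plane, so the cross term is zero. □

Summing over $j$ with $G=G_j^S$ gives
$$\Pi(S)=\frac1{2\pi}\int\frac{QS}{1+S}\,d\omega+\sum_jw_j\|G_j^S\|^2. \tag{3.3}$$
For a collection $G=(G_j)$ of elements of $H^2$ put
$$J(G)=\operatorname*{ess\,sup}_\omega\ |\omega|^{-2\beta}\sum_jw_j|(i\omega)^j-G_j(i\omega)|^2+\sum_jw_j\|G_j\|^2 .$$
By (3.2), for every admissible $S$,
$$J(G)\ge\Pi(S)+\sum_jw_j\|G_j-G_j^S\|^2. \tag{3.4}$$

### 3.2. The saddle point.

*Proof of Proposition 2.1.* The moments $m_0,\dots,m_k$ are bounded uniformly over admissible $S$. Indeed,
$$\log(1+S)\le\log(1+|\omega|^{-2\beta})+|\omega|^{2\beta}S\quad(|\omega|\le1),\qquad \omega^{2a}\log(1+S)\le|\omega|^{2\beta}S\quad(|\omega|\ge1).$$
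Hence $q_0,\dots,q_{2k}$ and $\Pi_0,\dots,\Pi_k$ are uniformly bounded too.

Take any vector $(q_0,\dots,q_{k-1})\in\mathbb R^k$ and form $Q$ by (2.3). It is a nonzero polynomial of degree less than $2\beta$. The equation
$$\frac1{2\pi}\int\Big(\frac Q\kappa-|\omega|^{2\beta}\Big)_+d\omega=1$$
has a unique root $\kappa$, which depends continuously on the vector. The first formula in (2.5) then defines a compactly supported $S$. It is admissible, because $2\beta\le2k+3$. Finally, (2.2) assigns to $S$ a new vector in $\mathbb R^k$.

By dominated convergence, this map of $\mathbb R^k$ into itself is continuous, and we have shown that its range is bounded. Brouwer's theorem gives a fixed point, that is, a solution of (2.5). (For $k=0$ no fixed point is needed.)

For any solution, $Q/(1+S)\le\kappa|\omega|^{2\beta}$, with equality where $S>0$. So the integral term in (3.3) equals $\kappa$, and
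$$J(G^S)=\kappa+\sum_jw_j\|G_j^S\|^2=\Pi(S).$$
In view of (3.4), every solution maximizes $\Pi$ over admissible functions.

Let $S,\widetilde S$ be two solutions, and choose $j$ with $w_j>0$. Then $J(G^{\widetilde S})=\Pi(S)$, and (3.4) gives $P_j/\Psi=\widetilde P_j/\widetilde\Psi$. For large $|\omega|$ we have $|\Psi|=|\widetilde\Psi|=1$, so the polynomials $|P_j(i\omega)|^2$ and $|\widetilde P_j(i\omega)|^2$ coincide. Consequently $S=\widetilde S$, and this determines $\kappa$. □

We write $\Psi^*,Q^*,\kappa^*,G^*$ for the objects attached to $S^*$. We have shown that
$$\Gamma=J(G^*)=\max\{\Pi(S):\ S\text{ admissible}\}. \tag{3.5}$$
Since the $\Pi_j$ are uniformly bounded, $\Gamma$ is continuous in $w$.

*Proof of Corollary 2.1.* In the first case $Q=1$ and $S^*=((\Omega/|\omega|)^{2\beta}-1)_+$ for some $\Omega>0$. The normalization gives $\Omega^{2\beta+1}=\pi(2\beta+1)/(2\beta)$, and $\Gamma=m_0=2\beta\Omega/\pi$.

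In the second case $Q=\omega^2+m_0^2$, and the support of $S^*$ is an interval $[-\Omega,\Omega]$. Put $\rho=m_0/\Omega$, so that $\kappa=(1+\rho^2)\Omega^{2-2\beta}$. Integration by parts gives
$$m_0=\frac{2\Omega}\pi\Big(\beta-1+\rho\arctan\frac1\rho\Big),$$
which is equivalent to $\rho\arctan\rho=\beta-1$. The normalization gives $\Omega^{2\beta+1}=3\pi(2\beta+1)(1+\rho^2)/(2Z)$. Another integration by parts gives $m_1=2Z\Omega^3/(9\pi)-m_0^3/3$. It remains to note that $\Pi_1=q_0q_1-q_2=m_1+m_0^3/3$. □

### 3.3. Sampling of high frequencies.

For $1\le\Lambda\le\pi n$ write $f=f_\Lambda+f^\Lambda$, where $\mathcal Ff_\Lambda=\mathbf 1_{[-\Lambda,\Lambda]}\mathcal Ff$.

**Lemma 3.2.** *For $f\in W(\beta,L)$ and $j\le k$,*
$$\sup_t|(f^\Lambda)^{(j)}(t)|\le C\Lambda^{j+1/2-\beta},\qquad \frac1n\sum_{\ell\in\mathbb Z}|(f^\Lambda)^{(j)}(t_\ell)|^2\le C\Lambda^{2(j-\beta)} .$$

*Proof.* The first bound follows from Fourier inversion and the Cauchy–Schwarz inequality. For the second, put $\omega_a=\omega+2\pi na$. By Parseval's identity, the left side is at most
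$$\frac1{2\pi}\int_{-\pi n}^{\pi n}\Big(\sum_{a:\,|\omega_a|>\Lambda}|\omega_a|^j|\mathcal Ff(\omega_a)|\Big)^2d\omega .$$
Apply the Cauchy–Schwarz inequality together with $\sum_{|\omega_a|>\Lambda}|\omega_a|^{2(j-\beta)}\le C\Lambda^{2(j-\beta)}$, which holds since $\beta-j>1/2$. □

## 4. Bias and variance of the recursion.

### 4.1. Transfer functions.

Put $\mu=1/(nh)$ and $y_j(\ell)=h^j\widehat f^{(j)}(t_\ell)$. Then (1.3), (1.4) becomes
$$y(\ell)=(I+\mu M)\,y(\ell-1)+\mu\,\mathsf q\,X_\ell. \tag{4.1}$$
In this section we use the notation
$$d(s)=s^D+\sum_{a<D}d_as^a,\qquad\Psi(s)=1+e_0^\top(sI-A)^{-1}\mathsf q,\qquad G_j(s)=e_j^\top(sI-M)^{-1}\mathsf q .$$
The first $D$ coefficients in the expansion of $\Psi-1$ at infinity are the gains $q_0,\dots,q_{D-1}$, and $\det(sI-M)=d(s)\Psi(s)$. Also $1-G_0=1/\Psi$, and $sG_j=G_{j+1}+q_j(1-G_0)$ for $j<D-1$. Therefore
$$G_j=s^j-P_j/\Psi,\qquad j<D, \tag{4.2}$$
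where $P_j$ is built from the gains as in (2.3).

Conversely, let $p,d$ be real monic polynomials of degree $D$. Take as gains the first $D$ coefficients of $p/d-1$ at infinity. Then $d\Psi-p$ is a polynomial that vanishes at infinity, so $\Psi=p/d$. The resulting recursion is stable if all zeros of $p$ have negative real parts.

### 4.2. The limit of the maximal risk.

**Lemma 4.1.** *Consider a stable recursion whose dimension exceeds every $j$ with $w_j>0$, run with a bandwidth $h(1+o(1))$. Then*
$$\liminf_{n\to\infty}\sup_{f\in W(\beta,L)}R_n(\widehat f,f)\ge J(G).$$
*If $s^{k+2}$ divides $d(s)$, the maximal risk converges to $J(G)$.*

*Proof.* A factor $1+o(1)$ in the bandwidth changes the normalization in (2.1) by $1+o(1)$, so we denote the bandwidth by $h$. Note that $\mu\to0$. A quadratic Lyapunov function for $M$ gives $\|(I+\mu M)^l\|\le Ce^{-c\mu l}$ for large $n$.

*Variance.* Put $g_l=\mu e_j^\top(I+\mu M)^l\mathsf q$. Then
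$$\operatorname{Var}y_j(\ell)=\sum_{l<\ell}g_l^2\sigma^2(t_{\ell-l}),\qquad \frac1\mu\sum_{l\ge0}g_l^2\to\int_0^\infty(e_j^\top e^{uM}\mathsf q)^2du=\|G_j\|^2 .$$
Since $\sigma$ is uniformly continuous, $\operatorname{Var}y_j(\ell)=\mu(\sigma^2(t_\ell)\|G_j\|^2+o(1))$ uniformly in $\ell\ge\ell_0$. As $\mu\bar\sigma^2\sim L^2h^{2\beta}$, the variances contribute $\sum_jw_j\|G_j\|^2+o(1)$ to $R_n$.

*Bias.* Functions in $W(\beta,L)$ are uniformly bounded. Let $\bar y(\ell)$, $\ell\in\mathbb Z$, be the bounded solution of (4.1) with $X_\ell$ replaced by $f(t_\ell)$. Then $\|Ey(\ell)-\bar y(\ell)\|\le Ce^{-ct_\ell/h}$. For $\ell\ge\ell_0$ this is smaller than any power of $1/n$. So it suffices to study
$$b_j(\ell)=\bar y_j(\ell)-h^jf^{(j)}(t_\ell).$$

Split $f$ at $\Lambda=\pi n$. By Lemma 3.2 and $\sum|g_l|\le C$, the part $f^\Lambda$ contributes at most
$$Cn^{-\beta}+Ch^jn^{j-\beta}=o(h^\beta)$$
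to $(n^{-1}\sum_\ell b_j(\ell)^2)^{1/2}$.

For the part $f_\Lambda$, put $u=h\omega$, $z=e^{i\mu u}$ and $s_u=(z-1)/\mu$. By (4.1) and (4.2), the frequency $\omega$ enters $b_j$ with the multiplier
$$zG_j(s_u)-(iu)^j=-z\frac{P_j(s_u)}{\Psi(s_u)}+\big(zs_u^j-(iu)^j\big).$$
The last bracket is bounded by $Ch^j|\omega|^{j+1}/n$. Its contribution is at most $Ch^j(n^{-1}+n^{j-\beta})=o(h^\beta)$. By Parseval's identity, uniformly in $f$,
$$\Big(\frac1n\sum_{\ell\in\mathbb Z}\sum_jw_jb_j(\ell)^2\Big)^{1/2}=\Big(\frac1{2\pi}\int_{-\pi n}^{\pi n}\Phi(s_{h\omega})|\mathcal Ff(\omega)|^2d\omega\Big)^{1/2}+o(h^\beta), \tag{4.3}$$
where $\Phi=\sum_jw_j|P_j/\Psi|^2$.

Suppose that $s^{k+2}$ divides $d$. Then $\Phi(s)/|s|^{2\beta}$ is continuous near the imaginary axis, including the origin, and tends to zero at infinity. We have $|s_u|\le|u|$ and $\Re s_u=-\mu|s_u|^2/2$. So the points $s_u$ that lie in a given bounded set approach the axis uniformly. Thus the square of (4.3) is at most
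$$L^2h^{2\beta}\Big(\sup_{u\ne0}\Phi(iu)|u|^{-2\beta}+o(1)\Big),$$
and the upper limit of the maximal risk is at most $J(G)$.

For the lower bound, fix $u>0$ and a nonzero $\chi\in C_c^\infty(0,1)$. Take $f$ proportional to $\chi(t)\cos(ut/h)$, with $\|f\|_\beta=L$. For large $n$ it belongs to $W(\beta,L)$. Up to terms smaller than any power of $h$, its Fourier transform is carried by $\{\,|h|\omega|-u|\le\sqrt h\,\}$. So the square of (4.3) equals $L^2h^{2\beta}(\Phi(iu)u^{-2\beta}+o(1))$. The terms with $\ell<\ell_0$ vanish for large $n$, and those with $\ell>n$ are exponentially small. Since $u$ is arbitrary, the lemma follows. □

## 5. Lower bound for the risk.

In this section the noise is Gaussian. As in [15], we use a Gaussian prior that is almost carried by the ball.

Fix $\delta>0$ and $\varsigma\in C_c^\infty(0,1)$ with $0\le\varsigma\le\sigma$. The function $S_\delta=S^*\mathbf 1_{\{|\omega|>\delta\}}$ is bounded and admissible. Since $S^*>0$ in a punctured neighbourhood of zero,
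$$\vartheta:=\frac1{2\pi}\int|\omega|^{2\beta}S_\delta\,d\omega<1 .$$
Let $Y$ be a centered stationary Gaussian process, independent of the noise, with
$$EY(t)Y(0)=\frac1{2\pi}\int e^{i\omega t}\,n^{-1}S_\delta(h\omega)\,d\omega .$$
Then $E\,Y^{(a)}(t)^2\le C_ah^{2(\beta-a)}$ for every integer $a\ge0$. Our prior is the law of $f=\varsigma Y$.

**Lemma 5.1.** $P(f\notin W(\beta,L))\le Ce^{-c/h}$.

*Proof.* We have $E|\mathcal Ff(\omega)|^2=\frac1{2\pi}\int|\mathcal F\varsigma(\omega-v)|^2n^{-1}S_\delta(hv)\,dv$. It follows that $E\|f\|_{L_2}^2\to0$ and
$$E\|f\|_\beta^2=(\vartheta+o(1))\frac{\int\varsigma^2dt}{nh^{2\beta+1}}\le(\vartheta+o(1))L^2 .$$
The process $Y$ is the image of white noise under the Fourier multiplier $(n^{-1}S_\delta(h\omega))^{1/2}$. As an operator from $L_2$ to the Sobolev space of order $\beta$, this multiplier has norm at most $Cn^{-1/2}h^{-\beta}\le Ch^{1/2}$. Multiplication by $\varsigma$ is bounded in that space.

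So $\|f\|_\beta$ and $\|f\|_{L_2}$ are $Ch^{1/2}$-Lipschitz functions of white noise. It remains to apply Gaussian concentration: a $K$-Lipschitz function exceeds its mean by $x$ with probability at most $e^{-x^2/(2K^2)}$. □

Let $\varrho_{j\ell}$ be the Bayes risk for estimating $f^{(j)}(t_\ell)$ from $X_1,\dots,X_\ell$ under this prior.

**Lemma 5.2.** *Uniformly in $\ell\le n$,*
$$nh^{2j+1}\varrho_{j\ell}\ge\varsigma^2(t_\ell)\,\Pi_j(S_\delta)-o(1).$$

*Proof.* The Bayes estimator is linear, say $\sum_{l\le\ell}a_lX_l$. Put $g(u)=na_l\varsigma(t_l)$ for $t_\ell-u\in(t_{l-1},t_l]$, $1\le l\le\ell$, and $g=0$ elsewhere. Since $\varsigma\le\sigma$,
$$\varrho_{j\ell}\ge E\Big(\sum_la_l\varsigma(t_l)Y(t_l)-f^{(j)}(t_\ell)\Big)^2+\frac1n\|g\|_{L_2}^2 .$$
We make two replacements in the first term.

First, replace the sum by $\int g(u)Y(t_\ell-u)\,du$. The root mean square error of this step is at most
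$$C\|g\|_{L_2}n^{-1}h^{\beta-1}\le Ch^{2\beta-1/2}\varrho_{j\ell}^{1/2}=o(\varrho_{j\ell}^{1/2}).$$
Second, replace $f^{(j)}(t_\ell)$ by $\varsigma(t_\ell)Y^{(j)}(t_\ell)$. By the Leibniz rule, the root mean square error is $O(h^{\beta-j+1})$.

The Laplace transform of $g$ belongs to $H^2$. After the change of variable $\omega\mapsto h\omega$, Lemma 3.1 gives
$$E\Big(\int g(u)Y(t_\ell-u)\,du-\varsigma(t_\ell)Y^{(j)}(t_\ell)\Big)^2+\frac1n\|g\|_{L_2}^2\ge\frac{\varsigma^2(t_\ell)\,\Pi_j(S_\delta)}{nh^{2j+1}} .$$
Since $(nh^{2j+1})^{-1}\asymp h^{2(\beta-j)}$, the triangle inequality completes the proof. □

**Proposition 5.1.** *For Gaussian noise, $\liminf_n\inf_{\widehat f}\sup_{f\in W(\beta,L)}R_n(\widehat f,f)\ge\Gamma$.*

*Proof.* The derivatives of orders $j\le k$ are uniformly bounded on $W(\beta,L)$. Truncating at this bound does not increase the risk, so we may consider bounded estimators only. By Lemma 5.1 and the Cauchy–Schwarz inequality, the event $\{f\notin W(\beta,L)\}$ contributes $o(1)$ to the prior mean of $R_n$. By Lemma 5.2,
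$$\sup_{f\in W(\beta,L)}R_n(\widehat f,f)\ge\frac{\int\varsigma^2dt}{\bar\sigma^2}\,\Pi(S_\delta)-o(1),$$
uniformly in $\widehat f$. Let $\int\varsigma^2dt\to\bar\sigma^2$ and $\delta\to0$. The moments $m_a$ of $S_\delta$ converge to those of $S^*$, and $\Pi$ is a polynomial in these moments. Hence $\Pi(S_\delta)\to\Gamma$. □

## 6. Proofs of Theorems 2.1 and 2.2.

### 6.1. Nearly optimal recursions.

**Lemma 6.1.** *For every $\epsilon>0$ there is a stable recursion with rational coefficients such that $s^{k+2}$ divides $d(s)$ and $J(G)\le\Gamma+\epsilon$.*

*Proof.* The functional $J$ is nondecreasing in the weights, and $\Gamma$ is continuous in them. So we may assume that all $w_j>0$. Then $Q^*\ge c(1+\omega^{2k})$.

The function $\omega^{2k+4}S^*(\omega)$ is even, continuous and compactly supported. By Weierstrass's theorem, for every $N\ge1$ there is a polynomial $V_N$ in $1/(1+\omega^2)$ such that
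$$\frac1N\le V_N-\omega^{2k+4}S^*\le\frac2N .$$
Put $S_N=V_N/\omega^{2k+4}$. This function is regular and rational, $S^*\le S_N\le C\omega^{-2k-4}$, and $S_N\to S^*$ for $\omega\neq0$.

The function $1+S_N$ has no real zeros, and its only real pole is the origin, of order $2k+4$. Therefore $\Psi_N=p/d$, where the zeros of $p$ have negative real parts and $s^{k+2}$ divides $d$. By Section 4.1, the functions $G_j^{S_N}$ are the transfer functions of a stable recursion.

By dominated convergence, the moments $m_0,\dots,m_k$ of $S_N$ tend to those of $S^*$. Hence $\Pi(S_N)\to\Gamma$, and $Q_N/Q^*\to1$ uniformly on $\mathbb R$. It follows that
$$\sup_\omega\frac{Q_N}{|\omega|^{2\beta}(1+S_N)}\le(1+o(1))\sup_\omega\frac{Q^*}{|\omega|^{2\beta}(1+S^*)}=\kappa^*+o(1).$$
By (3.3) and Fatou's lemma,
$$\limsup_N\sum_jw_j\|G_j^{S_N}\|^2\le\Gamma-\frac1{2\pi}\int\frac{Q^*S^*}{1+S^*}\,d\omega=\Gamma-\kappa^*.$$
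So $\limsup_NJ(G^{S_N})\le\Gamma$.

Finally, among recursions of a fixed dimension with $d_0=\dots=d_{k+1}=0$, the stable ones form an open set, on which $J$ is continuous. Hence the coefficients can be chosen rational. □

Part 1 of Theorem 2.2 follows from Lemmas 4.1 and 6.1. Together with Proposition 5.1, it proves Theorem 2.1. □

### 6.2. The recursion without feedback.

We prove part 2 of Theorem 2.2. Suppose it is false. By Lemma 4.1 and (3.4), there are stable recursions with $d(s)=s^{D_N}$ whose transfer functions $G_0=1-1/\Psi_N$ converge to $G_0^*$ in $H^2$. Then $\Psi_N(s)\to\Psi^*(s)$ for $\Re s>0$. In particular, $\Psi_N(1)\le C$.

The function $\Psi_N$ is the characteristic polynomial of $M$ divided by $s^{D_N}$. By stability, it is a product of factors $1+as^{-1}+bs^{-2}$ with $a,b\ge0$. For $x\ge1$, Bernoulli's inequality gives $1+ax+bx^2\le(1+a+b)^{x^2}$. Hence
$$|\Psi_N(s)|\le\Psi_N(1)^{\max(1,|s|^{-2})},\qquad s\in\mathbb C\setminus\{0\}.$$
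By Montel's theorem, $\Psi^*$ extends analytically to $\mathbb C\setminus\{0\}$. So $1+S^*(\omega)=\Psi^*(i\omega)\Psi^*(-i\omega)$ is real analytic for $\omega>0$. This is impossible, since $S^*$ is nonzero and compactly supported. □

## 7. Proof of Theorem 2.3.

We aggregate many recursions by exponential weights [1]. The derivative is not observed, so the recursions are scored against a local polynomial fitted to later observations. The right length of this fit depends on $\beta$. We therefore use all dyadic lengths in decreasing order, and each stage gives almost all its prior weight to the output of the preceding one. The treatment of delayed scores by interleaving comes from [17]. Protecting one benchmark against the other experts is an idea from [6].

### 7.1. The estimator.

Fix $j\le r$. Enumerate the stable recursions with rational coefficients. Among the first $\lfloor\log n\rfloor$ of them, keep those of dimension at most $\log n$. Run each with every bandwidth $(1+1/\log n)^{-a}\in[1/n,1]$, $a=0,1,\dots$. Their $j$-th components, taken as zero if absent, give $K=O(\log^3n)$ on-line estimators $u^1,\dots,u^K$.

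There is one *stage* for each power of two $N$ with $r+1\le N<\ell_0$. Stages are applied in decreasing order of $N$. A stage receives the output $u^0$ of the preceding stage, with $u^0=0$ for the first one. Put
$$b=\frac Nn,\qquad \eta=\frac1{16(r+1)^2},\qquad \Delta=n^{\eta-1/2}b^{-j-1/2},$$
$$p_0=1-n^{-2r-3},\qquad p_e=\frac{n^{-2r-3}}K\quad(1\le e\le K).$$
Introduce the blocks $I_m=\{\ell_0+mN,\dots,\ell_0+(m+1)N-1\}$, $m\ge-1$. Let $\pi_m$ be the least squares polynomial of degree $r$ fitted to the observations in $I_m$. For $m\ge0$ and $\ell\in I_m$, $\ell\le n$, put
$$a_\ell=\pi_{m-1}^{(j)}(t_\ell),\qquad z_\ell=\pi_{m+1}^{(j)}(t_\ell).$$
Let $v_\ell^e$ be the projection of $u^e(t_\ell)$ onto $[a_\ell-\Delta,a_\ell+\Delta]$, $e=0,\dots,K$. Define the score
$$\lambda_m(v)=\frac1N\sum_{\ell\in I_m,\ \ell\le n}(v_\ell-z_\ell)^2 .$$
On $I_m$ the output of the stage is $u(t_\ell)=\sum_ep_{e,m}v_\ell^e$. The probabilities $p_{e,m}$ are proportional to
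$$p_e\exp\Big(-\frac1{18\Delta^2}\sum_{0\le m'\le m-2,\ m'\equiv m\ (\mathrm{mod}\ 2)}\lambda_{m'}(v^e)\Big).$$
The estimator $\widehat f^{(j)}$ is the output of the last stage.

The weights for $I_m$ use only observations that precede $I_m$, so the estimator is on-line. To compute a score, it suffices to accumulate the sums of $(v_\ell^e)^2$ and of $v^e_\ell t_\ell^a$, $a\le r$, over a block. Each of the $O(\log n)$ stages thus stores $O(K)$ numbers, and the recursions store $O(K\log n)$.

For the analysis only, we continue (1.1) beyond $\ell=n$, with $\sigma(t)=\sigma(1)$ for $t>1$. Then $z_\ell$ is defined for all $\ell_0\le\ell\le n$.

### 7.2. Error of one stage.

**Lemma 7.1.** *Let $\beta\le r+1$, $j\le k$, $f\in W(\beta,L)$ and $b\le n^{-1/(2\beta)}$. Then, for large $n$ and every $e=0,\dots,K$,*
$$\|u-f^{(j)}\|_n\le\|u^e-f^{(j)}\|_n+Cb^{\beta-j}+6\Delta\sqrt{b\log(1/p_e)}+\frac Cn. \tag{7.1}$$

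*Proof.* The variables $a_\ell$ and $z_\ell$ are linear combinations of $N$ observations, with coefficients bounded by $Cb^{-j}/N$. This holds uniformly in $N\ge r+1$, because the normalized Gram matrices are positive definite and converge to a positive definite limit. These combinations are exact on polynomials of degree $r$.

Split $f$ at $\Lambda=1/b$. Then $\|f_\Lambda^{(r+1)}\|_{L_2}\le Lb^{\beta-r-1}$. Let $T_m$ be the time interval covered by $I_{m-1}\cup I_m\cup I_{m+1}$. By Taylor's formula, the bias of $a_\ell$ or $z_\ell$ caused by $f_\Lambda$ on $I_m$ is at most $Cb^{r+1/2-j}\|f_\Lambda^{(r+1)}\|_{L_2(T_m)}$. The part $f^\Lambda$ is controlled by Lemma 3.2. Writing $\bar z(t_\ell)=Ez_\ell$, we obtain
$$\|\bar z-f^{(j)}\|_n\le Cb^{\beta-j}, \tag{7.2}$$
$$|Ea_\ell-f^{(j)}(t_\ell)|+|Ez_\ell-f^{(j)}(t_\ell)|\le Cb^{\beta-j-1/2}\le Cn^{-\eta}\Delta .$$
The last step uses $b^\beta\le n^{-1/2}$.

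By the Marcinkiewicz–Zygmund inequality, the $L_p$ norms of $a_\ell-Ea_\ell$ and $z_\ell-Ez_\ell$ are at most $C_pb^{-j}N^{-1/2}=C_pn^{-\eta}\Delta$ for every $p$. Consider the event
$$\mathcal E=\big\{|a_\ell-f^{(j)}(t_\ell)|\le\Delta\ \text{ and }\ |z_\ell-f^{(j)}(t_\ell)|\le\Delta\ \text{ for all }\ell_0\le\ell\le n\big\}.$$
By Markov's inequality, the probability of its complement is smaller than any power of $1/n$. The variables $u(t_\ell)$ and $v_\ell^e$ lie within $\Delta$ of $a_\ell$, so their fourth moments, like those of $z_\ell$, grow at most polynomially in $n$. The complement of $\mathcal E$ therefore contributes at most $Cn^{-2}$ to each mean square below.

On $\mathcal E$, projection does not increase the distance to $f^{(j)}(t_\ell)$. Hence
$$\|v^e-f^{(j)}\|_n\le\|u^e-f^{(j)}\|_n+C/n. \tag{7.3}$$

Also on $\mathcal E$, every point of $[a_\ell-\Delta,a_\ell+\Delta]$ is within $3\Delta$ of $z_\ell$. On the product of these intervals, the Cauchy–Schwarz inequality gives
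$$(\nabla\lambda_m\cdot x)^2\le18\Delta^2\,x^\top(\nabla^2\lambda_m)\,x\quad\text{for all }x .$$
So $\exp(-\lambda_m/(18\Delta^2))$ is concave there. By Jensen's inequality, block $m$ multiplies the total unnormalized weight of its parity class by at most $\exp(-\lambda_m(u)/(18\Delta^2))$. That total starts from one and always exceeds the weight of expert $e$. Adding the two parity classes, we get on $\mathcal E$
$$\frac1n\sum_{\ell=\ell_0}^n\Big((u(t_\ell)-z_\ell)^2-(v_\ell^e-z_\ell)^2\Big)\le36\,b\,\Delta^2\log(1/p_e).$$

For $\ell\in I_m$, the variable $z_\ell-Ez_\ell$ depends only on the noise in $I_{m+1}$. It is therefore independent of $u(t_\ell)$ and $v_\ell^e$. Taking expectations gives
$$\|u-\bar z\|_n^2\le\|v^e-\bar z\|_n^2+36\,b\,\Delta^2\log(1/p_e)+Cn^{-2}.$$
Now (7.1) follows from (7.2), (7.3) and the triangle inequality. □

### 7.3. End of the proof.

Fix $\beta,L,B,\sigma,w$ and $\epsilon>0$. For large $n$, the experts include the recursion of Lemma 6.1 with a bandwidth $h(1+o(1))$. Call this estimator $\widetilde f$. By Lemma 4.1,
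$$\limsup_n\sup_{f\in W(\beta,L)}R_n(\widetilde f,f)\le\Gamma+\epsilon. \tag{7.4}$$

Let $j\le k$. Since $\beta>1/2$, for large $n$ there is a stage with $\frac12n^{-1/(2\beta)}<b\le n^{-1/(2\beta)}$. At this stage apply (7.1) with the expert $\widetilde f^{(j)}$. The remainder terms are at most
$$Cn^{\eta-\frac{\beta-j}{2\beta}}\sqrt{\log n}=o(h^{\beta-j}),$$
because
$$\eta<\frac1{12(r+1)^2}<\frac{\beta-j}{2\beta(2\beta+1)} .$$

At every later stage apply (7.1) with $e=0$. Here $b\Delta^2\le n^{2r}$ and $\log(1/p_0)\le2n^{-2r-3}$, so the remainder is at most $Cb^{\beta-j}+C/n$. The lengths $b$ decrease geometrically. The sum of these remainders is therefore
$$O\big(n^{-(\beta-j)/(2\beta)}+n^{-1}\log n\big)=o(h^{\beta-j}).$$

Thus, uniformly in $f\in W(\beta,L)$,
$$\|\widehat f^{(j)}-f^{(j)}\|_n\le\|\widetilde f^{(j)}-f^{(j)}\|_n+o(h^{\beta-j}),\qquad j=0,\dots,k .$$
By Minkowski's inequality, $R_n(\widehat f,f)^{1/2}\le R_n(\widetilde f,f)^{1/2}+o(1)$. Since $\widehat f$ does not depend on $\epsilon$, the theorem follows from (7.4). □
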